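# The Middle Norms Are the Hard Ones: Exact $L_p$ TSP on Trees and on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_p$ TSP asks for a route minimizing the $p$-norm of the visit times. It interpolates between the Traveling Repairman Problem ($p=1$) and path TSP ($p=\infty$). Farhadi, Moondra, Tetali and Toriello asked which $p$ is hardest. We show that, for exact optimization, the intermediate norms are harder than both extremes. The two extremes are solvable in polynomial time on trees with unit edge lengths, on trees with a bounded number of leaves, and on the line. In contrast, for every fixed rational $1<p<\infty$, the problem is NP-hard on unit-length trees and on trees with four leaves. On the line it has no $N^{o(\log N)}$-time algorithm under the Exponential Time Hypothesis (ETH), where $N$ is the input size. For integer $p$ we give a matching $N^{O(\log N)}$-time algorithm. Thus, under ETH, the Traveling Firefighter Problem ($p=2$) on the line is neither polynomial-time solvable nor NP-hard. The four-leaf result follows from a dichotomy: among smooth, efficiently computable delay costs with positive derivative, every cost other than the affine and exponential ones is NP-hard to optimize.

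## 1 Introduction

A route can be judged by when it ends, by how long its customers wait on average, or by something in between. Farhadi, Moondra, Tetali and Toriello [FMTT22] studied this range of objectives as $L_p$ TSP. Its endpoints are the Traveling Repairman Problem (TRP) and the path version of the Traveling Salesman Problem (TSP). The case $p=2$, where damage grows quadratically with delay, is the Traveling Firefighter Problem (TFP).

They observed that TRP is harder than TSP on trees, and asked for which $p$ the problem is hardest. They also noted that its complexity was unknown even on very simple trees. One might expect the difficulty to decrease as $p$ moves from $1$ to $\infty$. We show that it does not. Of the four classical families on which TRP can be solved exactly, three become hard in between.

**Unit-Length Trees.** Here a depth-first search ending at a deepest leaf is optimal for $p=1$ and $p=\infty$ simultaneously. Nevertheless, every other $p$ is NP-hard.

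**Trees with Few Leaves.** Dynamic programming solves TRP here because the best way to finish a route does not depend on the current time. This property singles out affine and exponential delay costs. For every other cost satisfying mild regularity conditions, four leaves suffice for NP-hardness.

**The Line.** For $p>1$, an optimal route changes direction only logarithmically often. The turning points can still encode Subset Sum on $\Theta(\log^2 n)$ numbers. For integer $p\ge2$, this determines the complexity as $N^{\Theta(\log N)}$ under ETH.

### 1.1 On the Literature of Exact Routing

Afrati et al. [ACP+86] solved TRP on the line in quadratic time, and showed that adding deadlines makes it NP-hard. TRP is also polynomial on unit-length trees [Min89, BCC+94], on trees of diameter three [BCC+94], and on trees with a bounded number of leaves [KPY96]. Sitters proved strong NP-hardness on general weighted trees [Sit02] and later gave an approximation scheme [Sit14].

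Work on intermediate norms has concentrated on approximation [GGKT08, FTT21, FMTT22, GHK26], and includes an approximation scheme for $L_p$ TSP on trees [FMTT22]. Griesbach, Hommelsheim and Klimm [GHK26] point out that their dynamic program must record the elapsed time when $p>1$, which makes it pseudo-polynomial. For exact optimization, our results show that this obstacle is inherent. We know of no earlier hardness result for $L_p$ TSP on a family where TRP is tractable.

Several ideas below have precedents. The special role of linear and exponential costs is familiar from priority rules in scheduling [RS84]. Completing a square from pairwise products underlies the hardness of completion time variance and of half-products [Kub93, BB98]. Sitters [Sit14] uses geometrically decreasing weights to force logarithmically many turns on the line. Other natural problems with quasi-polynomial behavior include computing the VC dimension [PY96].

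### 1.2 Problem Definition & Examples

An instance is a tree with nonnegative edge lengths and an origin $s$. Every vertex is a destination. As in [FMTT22], destinations may coincide. A route is an ordering of the vertices starting at $s$, and $\ell_v$ is the time at which a unit-speed traveler following it visits $v$.

**Definition 1.** For an increasing function $f$, the *$f$-routing problem* is to find a route minimizing $\sum_v f(\ell_v)$. $L_p$ TSP is the case $f(t)=t^p$. The *weighted* problem minimizes $\sum_v w_vf(\ell_v)$, with positive integer weights written in binary.

Problems are unweighted unless stated otherwise. We write $N$ for the input size in bits. Hardness always refers to finding an optimal route, and constants may depend on $p$ or $f$. An optimal route serves each vertex when it first passes it, so we often treat routes as walks.

**Why the Clock Matters.** Suppose a traveler is at $0$ at time $t$, with destinations left at $-4$, $4$ and $7$. Going left first gives waits $(4,12,15)$, and going right first gives $(4,7,18)$. For $p=1$, right is always better. For $p=2$ the costs are $3t^2+62t+385$ and $3t^2+58t+389$, so the answer changes at $t=1$.

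**Why Depth Matters.** Attach two unit-length paths with $a<b$ edges to the origin. Both depth-first orders have the same $L_1$ cost. Serving the shorter path first lowers the sum of squares by $2ab(b-a)$. For large paths, this preference can pay for extra travel.

### 1.3 Summary of Results & Techniques Overview

**Theorem 2.** *For every fixed real $1<p<\infty$, $L_p$ TSP is NP-hard on trees with unit edge lengths.*

The proof, in Section 2, uses the preference for short paths to make the traveler cross a tree twice. The second crossing must solve an instance of TRP on a weighted tree.

Call $f$ *regular* if it is continuous on $[0,\infty)$, is $C^3$ with $f'>0$ on $(0,\infty)$, and can be evaluated on each compact subinterval of $(0,\infty)$ in time polynomial in the number of bits requested.

**Theorem 3.** *Let $f$ be regular.*

1. *If $f(t)=a+bt$ or $f(t)=a+be^{ct}$, then $f$-routing on trees with $n$ vertices and $q$ leaves can be solved with $n^{O(q)}$ real arithmetic operations and evaluations of the exponential.*
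2. *Otherwise, $f$-routing is NP-hard on trees with four leaves.*

**Corollary 4.** *For every fixed rational $1<p<\infty$, $L_p$ TSP is NP-hard on trees with four leaves.*

Theorem 3 is proved in Section 4. The next two theorems, proved in Section 5, concern the line.

**Theorem 5.** *Fix a real $p>1$. For $L_p$ TSP on the line, one can list in time $N^{O(\log N)}$ a set of routes containing an optimal one. For integer $p$, an optimal route can be found within this time.*

Integrality of $p$ is needed only to compare sums of $p$-th powers exactly.

**Theorem 6.** *Fix a rational $1<p<\infty$. Under ETH, $L_p$ TSP on the line has no $N^{o(\log N)}$-time algorithm, even when the $n$ coordinates are integers with $O(\log^2 n)$ bits. Weighted $L_p$ TSP on the line is NP-hard.*

Theorems 3 and 6 share a method, described in Section 3. We build gadgets whose options agree, exactly or nearly, in duration, in cost, and in the derivative of cost with respect to the starting time. We then move the destinations slightly to prescribe these three quantities independently. The line has room for only logarithmically many gadgets, so each must offer polynomially many options. We obtain them by locking three turning points together with a sum of squares.

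| Metric | $p=1$ | Fixed integer $p\ge2$ | Reference |
|---|---|---|---|
| Unit-length trees | polynomial | NP-hard | Theorem 2 |
| Trees with four leaves | polynomial | NP-hard | Corollary 4 |
| Line | polynomial | $N^{\Theta(\log N)}$ under ETH | Theorems 5, 6 |
| Line, weighted | polynomial | NP-hard | Theorem 6 |
| Trees of diameter three | polynomial | polynomial | Observation 7 |

*Table 1: Exact complexity. For $p=\infty$, every row is polynomial.*

**Observation 7.** *For fixed integer $p$, $L_p$ TSP is polynomial on trees of diameter at most three edges.*

*Proof.* Such a tree has at most two internal vertices. Swapping two leaves of the same internal vertex, so that the shorter comes first, increases no entry of the sorted vector of visit times. We may therefore serve each group of leaves in order of length. The numbers served in the two groups and the number of crossings of the central edge then determine the elapsed time. Dynamic programming over these $O(n^3)$ states finds an optimum. ∎

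The hardness in Corollary 4 and Theorem 6 necessarily relies on numerical precision. With a bounded number of leaves, adding the time to the state of the dynamic program gives a pseudo-polynomial algorithm for integer $p$. Theorem 2 involves no large numbers.

## 2 Trees with Unit Edge Lengths

We reduce from the following result.

**Lemma 8 ([Sit02]).** *TRP is NP-hard on trees whose edge lengths are nonnegative integers written in unary.*

Consider a walk from the root of a unit-length tree. Let $v$ be the $i_v$-th new vertex it reaches, and let $d_v$ be the depth of $v$. A *repeated descent* is a downward step on an edge that has been traversed before. Let $\rho_v$ count the repeated descents before $v$ is reached. By then the walk has made $i_v+\rho_v$ downward steps and $d_v$ fewer upward steps. It therefore reaches $v$ after

$$2i_v-d_v+2\rho_v \tag{1}$$

steps.

*Proof of Theorem 2.* Take an instance of Lemma 8 with origin $r$, and call its other vertices *customers*. Let $R^*$ be its optimal cost, and let $\Delta$ be the sum of the customers' distances from $r$. Contract the edges of length zero and subdivide the others into unit edges. Call the result the *core*.

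Let $K$ bound both the number of customers and the number of core edges, and assume $K$ exceeds a large constant. Every ordering of the customers has TRP cost $O(K^3)$. Put $M=K^{16}$ and $H=K^{28}$, and attach the following unit-length paths:

- at each customer, a *short* path of $M$ edges and a *long* path of $3M$ edges;
- at $r$, a *medium* path of $2M$ edges;
- at $r$, a *handle* of $H$ edges, whose other end is the new origin.

Every walk begins along the handle. Root the rest of the tree at $r$. It has $n=O(K^{17})$ other vertices, and their visit times are $H$ plus (1).

The *reference route* first searches the core and the short paths depth-first. It then serves the medium path, and finally the long paths in an optimal TRP order. If a customer has depth $d$ and latency $t$ in this order, each vertex of its long path has $2\rho_v=t+d$. All other vertices have $\rho_v=0$. Hence this route satisfies

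$$2\sum_v\rho_v=3M(R^*+\Delta)=O(K^{19}),\qquad \max_v\rho_v=O(K^2). \tag{2}$$

**Expanding the objective.** Write $f(t)=t^p$ and $y_v=2i_v-d_v\in[0,2n]$. Convexity gives

$$f(H+y_v+2\rho_v)\ge f(H+y_v)+2\rho_vf'(H).$$

For the reference route, the total slack in these inequalities is $f'(H)\cdot O(K^2n^2/H)=f'(H)\cdot O(K^8)$.

Expand $f(H+y_v)$ to second order around $H$. The total remainder is $f'(H)\cdot O(n^4/H^2)=f'(H)\cdot O(K^{12})$. The sum $\sum y_v$ does not depend on the route, and $\sum y_v^2$ is a constant minus $4\sum i_vd_v$. It follows that the quantity

$$Z=2\sum_v\rho_v-\frac{2(p-1)}H\sum_vi_vd_v$$

is at most $O(K^{12})$ larger for an optimal route than for the reference route. Fix an optimal route. In particular, it satisfies $\sum\rho_v=O(K^{19}+n^3/H)=O(K^{23})$.

**Each path is served almost in one piece.** Let $P$ be a short, medium or long path, with $|P|$ edges. Suppose its $a$-th and $(a+1)$-st vertices are not consecutive in the route. Then the traveler leaves $P$ and later repeats $a$ descents, so $a(|P|-a)\le\sum\rho_v$. Thus $\min(a,|P|-a)<b$ for some $b=O(K^7)$.

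Consequently, after removing $b$ vertices from each end of $P$, its remaining *middle part* is served consecutively. Order the paths by their middle parts, and let $E_P$ be the total length of the paths preceding $P$.

Only $O(K^8)$ vertices lie outside the middle parts. A vertex at position $a$ in the middle part of $P$ therefore has $i_v=E_P+a+O(K^8)$ and $d_v=a+O(K)$. Hence

$$\sum_vi_vd_v=\sum_P\sum_{a=1}^{|P|}(E_P+a)a+O(K^8n^2)
=\text{const}+\frac12\sum_{P'\text{ before }P}|P'||P|^2+O(K^{42}).$$

The same estimate holds for the reference route.

Call a pair of paths *inverted* if a strictly longer one precedes a shorter one. Let $I$ be the sum of $|P|\,|P'|\,\bigl||P|-|P'|\bigr|$ over the inverted pairs. The reference route has no inverted pairs, so the comparison of $Z$ becomes

$$2\sum_v\rho_v+\frac{(p-1)I}{H}\le 3M(R^*+\Delta)+O(K^{14}). \tag{3}$$

One inversion would give $I/H\ge2M^3/H=2K^{20}$, whereas the right side is $O(K^{19})$. So there is none.

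**Reading off the TRP route.** The short paths come before the medium path, so every core edge has been traversed by the time the traveler serves the middle of the medium path. The traveler then leaves from $r$ and serves the long paths in some order, of TRP cost $R$.

Consider a customer of depth $d$ and latency $t$ in this order. Before the middle of its long path is served, this last phase makes at least $t$ steps in the core. At least $(t+d)/2$ of them are descents, and all these are repeated. Therefore

$$2\sum_v\rho_v\ge(3M-2b)(R+\Delta).$$

With (3), this gives $3M(R-R^*)=O(K^{14})$. Since $M=K^{16}$ and both costs are integers, $R=R^*$. An optimal $L_p$ route thus yields an optimal TRP route. ∎

## 3 Encoding Subset Sum in the Elapsed Time

The remaining reductions start from the following problem.

**Definition 9 (Selection).** The input consists of numbers $s_{g,v}\in[0,1]$ for $g\in[k]$ and $v\in[D]$, and a target $B\in[0,k]$, all multiples of $2^{-L}$. The task is to choose $v_1,\dots,v_k$ with $\sum_gs_{g,v_g}=B$.

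Subset Sum is the case $D=2$ with $s_{g,1}=0$.

Our routes will pass through $k$ gadgets in order and choose an option $v$ in each. Gadget $g$ has a nominal duration, and hence a nominal starting time. Let $\lambda_{g,v}$ be the duration of option $v$ minus the nominal duration. Let $C_{g,v}(\tau)$ be the cost of the gadget's own destinations when it starts $\tau$ late. Up to a constant, the route costs

$$\sum_gC_{g,v_g}\Bigl(\sum_{j<g}\lambda_{j,v_j}\Bigr).$$

**Lemma 10.** *Let $H\ge1$ and $0<\eta\le4^{-L}/(8Hk^3)$, and assume $|C''_{g,v}|\le H$ on $[0,k\eta^2]$. Suppose there are numbers $A_g,V_g$ such that, for all $g,v$ and with $s=s_{g,v}$,*

$$\begin{aligned}
\lambda_{g,v}&=\eta^2s,\\
C_{g,v}(0)&=V_g+\eta^3\bigl(s^2/2-Bs\bigr)-\eta^2s\textstyle\sum_{j>g}A_j,\\
C'_{g,v}(0)&=A_g+\eta s.
\end{aligned}\tag{4}$$

*Then every choice with sum $B$ is cheaper, by at least $\eta^34^{-L-1}$, than every choice with another sum.*

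*Proof.* Write $s_g=s_{g,v_g}$ and $S=\sum s_g$. Expand each $C_{g,v_g}$ to first order. The total error is at most $Hk^3\eta^4/2\le\eta^34^{-L}/16$. The terms containing the $A_j$ cancel, leaving

$$\sum_gV_g+\eta^3\Bigl(\sum_g\frac{s_g^2}2+\sum_{j<g}s_js_g-BS\Bigr)=\sum_gV_g+\frac{\eta^3}2\bigl((S-B)^2-B^2\bigr).$$

If $S\ne B$, then $(S-B)^2\ge4^{-L}$. ∎

We enforce (4) with a standard quantitative inverse function theorem. Norms are maximum norms and their operator norms.

**Lemma 11.** *Let $\Psi$ be continuously differentiable on the closed ball of radius $R$ around $x^0$. Let $J$ be an invertible matrix with $\|J^{-1}\|\,\|\Psi'(x)-J\|\le1/2$ on this ball. If $\delta:=\|J^{-1}\|\,\|y-\Psi(x^0)\|\le R/4$, then $\Psi(x)=y$ has a solution within $2\delta$ of $x^0$. The iteration $x\leftarrow x-J^{-1}(\Psi(x)-y)$ at least halves the distance to this solution in each step.*

*Proof.* The iteration is a $1/2$-contraction and moves $x^0$ by at most $\delta$. It therefore maps the ball of radius $2\delta$ into itself and has a fixed point there. ∎

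**Precision.** In both applications, all magnitudes and all reciprocals of divisors are at most $2^{\mathrm{poly}}$. A contraction does not amplify rounding errors, so polynomially many bits of the solution can be computed in polynomial time. We finally round the coordinates so finely that each route's cost changes by less than a third of every gap we use. If the Selection instance has a solution, the options chosen by any optimal route then form one.

## 4 Trees with Few Leaves

*Proof of Theorem 3, part 1.* The visited vertices always form a subtree containing $s$. This subtree is determined by its extent toward each leaf, so there are at most $n^{q+1}$ pairs of a visited set and a current vertex.

For the stated functions, $f(t+\tau)=\alpha(\tau)f(t)+\beta(\tau)$ with explicit $\alpha(\tau)>0$ and $\beta(\tau)$. The best continuation from a state is therefore independent of the current time, and its cost at any time follows from its cost at time zero. The dynamic program of [KPY96] applies. ∎

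For part 2, note that $(f'')^2-f'f'''$ vanishes identically only if $f''/f'$ is constant, that is, only if $f$ is affine or exponential. For any other regular $f$, choose a short interval $\mathcal I=[t_0,t_0+\zeta]\subset(0,\infty)$ with rational endpoints. After scaling $f$, we can ensure that $1\le f'\le2$ on $\mathcal I$ and that

$$|f''(\xi_1)f''(\xi_2)-f'(\xi_3)f'''(\xi_4)|\ge c>0\quad\text{for all }\xi_1,\dots,\xi_4\in\mathcal I. \tag{5}$$

On $\mathcal I$, difference quotients evaluate $f'$ and $f''$ in polynomial time.

### 4.1 A Symmetric Instance

Consider a Subset Sum instance with $k$ numbers. The tree has a hub and four legs. One leg has length $t_0$ and ends at the origin. The others are legs 1, 2 and 3.

Put $n=7k$ and $\Lambda=20n$. Gadget $g$ has scales $X=X_g=\Lambda^{3(g-1)}X_1$, $Y=\Lambda X$ and $Z=\Lambda Y$. It consists of three classes of points, located by their distance from the hub:

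- two *near* points, at $X$ on legs 1 and 2;
- four *far* points, at $Y-X$ and $Y$ on legs 1 and 2;
- one *separator*, at $Z$ on leg 3.

Choose $X_1$ so that $4n\Lambda^2X_k=\zeta$. After the hub, every ordering of these points has all its visit times in the first half of $\mathcal I$.

In *option 1* the traveler serves the near point of leg 1. It then serves all three points of leg 2 going outward, the far points of leg 1 going outward, and the separator. *Option 2* exchanges legs 1 and 2. A route is *standard* if it serves the gadgets in order, using one of these options in each. By symmetry, all standard routes have the same cost.

**Lemma 12.** *Every nonstandard ordering costs at least $X_1$ more than a standard one.*

*Proof.* It suffices to improve each nonstandard ordering by at least $X_1$. We use the first applicable case.

*The classes are out of order.* Suppose $v$ is served after a point of a later class, and let $u$ be the first such point. Let $R$ be the largest distance from the hub in the class of $v$. The predecessor of $u$ is within $R$ of the hub, while $u$ is at distance at least $(\Lambda-1)R$. Move $v$ to just before $u$. This advances $v$ by at least $(2\Lambda-6)R$ and delays any other point by at most $4R$. The gain is at least $(2\Lambda-6-8n)R\ge X_1$.

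*The far points of a gadget are served with at least two changes of leg.* Measured from the last near point, their times are at least
$$Y-2X,\quad Y-2X,\quad 3Y-4X,\quad 5Y-6X.$$
Serving one leg outward and then the other gives times at most
$$Y,\quad Y+X,\quad 3Y,\quad 3Y+X,$$
and returns to the hub earlier. The gain is at least $2Y-31X\ge X_1$.

*An outer far point precedes the inner one on its leg.* Swapping them advances the inner point by $2X$ and changes no other time.

*The second near point and the first far point are on different legs.* Swapping the near points exchanges their times and advances all later points by $2X$.

If no case applies, the route is standard. ∎

Moving each point by at most $X_1/(10n^2)$ changes the cost of any ordering by at most $0.4X_1$. Optimal routes remain standard under such moves.

### 4.2 Breaking the Symmetry

*Proof of Theorem 3, part 2.* Perturb a gadget with three parameters. Move the near point of leg 2 to $X+\theta_1$. Move the outer far points to $Y\pm\theta_2$ and the inner ones to $Y-X\pm\theta_3$, using the plus signs on leg 1. Measured from the start of the gadget at the hub, the visit times are as follows.

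| Visit | Option 1 | Option 2 |
|---|---|---|
| 1 | $X$ | $X+\theta_1$ |
| 2 | $3X+\theta_1$ | $3X+2\theta_1$ |
| 3 | $X+Y-\theta_3$ | $X+Y+2\theta_1+\theta_3$ |
| 4 | $2X+Y-\theta_2$ | $2X+Y+2\theta_1+\theta_2$ |
| 5 | $X+3Y-2\theta_2+\theta_3$ | $X+3Y+2\theta_1+2\theta_2-\theta_3$ |
| 6 | $2X+3Y-\theta_2$ | $2X+3Y+2\theta_1+\theta_2$ |
| 7 | $2X+4Y+Z$ | $2X+4Y+Z+2\theta_1$ |

Option 1 returns to the hub after $2X+4Y+2Z$, whatever $\theta$ is. Take this as the nominal duration. Option 2 takes $2\theta_1$ longer. Define

$$\Psi(\theta)=\bigl(2\theta_1,\ C_{g,2}(0)-C_{g,1}(0),\ C'_{g,2}(0)-C'_{g,1}(0)\bigr),$$

so that $\Psi(0)=0$. Let $t_1,\dots,t_7$ be the absolute visit times at $\theta=0$. At this point,

$$\frac{\partial\Psi_2}{\partial\theta_2}=2\bigl(f'(t_4)+2f'(t_5)+f'(t_6)\bigr),\qquad
\frac{\partial\Psi_2}{\partial\theta_3}=2\bigl(f'(t_3)-f'(t_5)\bigr).$$

The same formulas hold for $\Psi_3$ with $f''$ in place of $f'$. Since $t_5-t_3=2Y$, the intermediate and mean value theorems give

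$$\det\Psi'(0)=64Y\bigl(f''(\xi_1)f''(\xi_2)-f'(\xi_3)f'''(\xi_4)\bigr)$$

for some $\xi_i\in\mathcal I$.

By (5), $J=\Psi'(0)$ satisfies $\|J^{-1}\|=O(1/X_1)$. Also, $\Psi'$ is $O(1)$-Lipschitz. Lemma 11, with $R$ a small constant times $X_1/n^2$, therefore realizes every target of norm at most a small constant times $X_1^2/n^2$.

Tune the gadgets from last to first, taking $V_g=C_{g,1}(0)$ and $A_g=C'_{g,1}(0)\le14$. Since $s_{g,1}=0$, option 1 satisfies (4) automatically. For option 2, (4) prescribes a value of $\Psi$ of norm $O(k\eta)$, which depends only on the input and on gadgets already tuned. Some $\eta=2^{-\mathrm{poly}(k,L)}$ meets all requirements, and Lemma 10 completes the reduction. ∎

## 5 The Line

Throughout this section, $f(t)=t^p$ with $p>1$, and the origin is at $0$.

### 5.1 Optimal Routes Rarely Turn

**Lemma 13.** *Suppose the $n$ destinations have integer coordinates of absolute value at most $2^L$, with $n,L\ge2$. An optimal route changes direction $O(\log n+\log L)$ times.*

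*Proof.* The route makes excursions to alternating sides, reaching distances $x_1,\dots,x_q$ with $x_{j+2}>x_j$. Each excursion ends at a new destination. Let $n_j\ge1$ be the number served in excursion $j$, and let $S_j=\sum_{i\ge j}n_i$. The widths $d_j=x_j+x_{j+1}$ are increasing.

For $j\le q-3$, delete excursions $j$ and $j+1$. Put $\theta=2\sum_{i<j}x_i+2x_{j+2}+x_{j+1}$. The effects are these:

- Destinations of excursions up to $j$ keep their times.
- Those of excursion $j+1$ are delayed by $2(d_{j+1}-d_j)$, to times at most $\theta$.
- All later destinations are advanced by $2d_j$. Those of excursions $j+3,\dots,q$ still have times at least $\theta$.

Optimality and convexity give

$$n_{j+1}(d_{j+1}-d_j)f'(\theta)\ge S_{j+3}\,d_j\,f'(\theta).$$

So either $d_{j+1}\ge2d_j$ or $S_{j+1}\ge2S_{j+3}$. The second alternative holds for at most $\log_2n$ indices of each parity. Thus the width doubles at all but $O(\log n)$ steps.

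Now estimate the same exchange differently. Let $T$ be the last visit time. The last destination gains $T^p-(T-2d_j)^p\ge2d_jT^{p-1}$. The total loss is at most $n\theta^p\le n(2nd_{j+1})^p$. Hence $d_j/T\le(2n^2d_{j+1}/T)^p$.

The numbers $e_j=\log_2(T/d_j)$ are nonnegative and decreasing, and the last inequality says

$$e_j\ge p\bigl(e_{j+1}-\log_2(2n^2)\bigr).$$

Put $E=\frac{2p}{p-1}\log_2(2n^2)$. Whenever $e_{j+1}\ge E$, we get $e_j\ge\frac{p+1}2e_{j+1}$. Since $e_1\le L+\log_2(2n)$, only $O(\log L)$ indices have $e_j\ge E$. After them, the width can double at most $E$ more times. Thus $q=O(\log L+\log n)$. ∎

*Proof of Theorem 5.* Clear denominators and enumerate all sequences of $O(\log n+\log L)$ turning points. For integer $p$, their costs can be compared exactly in polynomial time. ∎

### 5.2 A Skeleton That Forces the Turns

The lower bound follows from the next lemma, whose proof occupies Sections 5.2–5.4.

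**Lemma 14.** *Fix a rational $p>1$. Selection with $2\le D\le2^k$ reduces, in time $\mathrm{poly}(k,D,L)$, to weighted $L_p$ TSP on the line with $O(kD)$ points, total weight $2^{O(k)}$, and integer coordinates of $O(k+L)$ bits.*

We write $O^*(\cdot)$ to hide factors $2^{O(k)}$. The construction uses a small parameter $h=2^{-c_0k}$. The hidden factors do not depend on $c_0$, which is a sufficiently large integer constant chosen last. For now, we allow real weights.

Let $r=3k$, and fix an even integer $\Lambda\ge10p/(p-1)$. Place $3r+1$ *anchors*, numbered in the order

$$\Lambda,\ -\Lambda,\ -\tfrac12\Lambda^2,\quad \Lambda^2,\ -\Lambda^2,\ -\tfrac12\Lambda^3,\quad\dots,\quad\Lambda^r,\ -\Lambda^r,\ -\tfrac12\Lambda^{r+1},\quad\Lambda^{r+1}.$$

Let $T_j$ be the time of anchor $j$ when they are visited in this order. *Round $i$* runs from the arrival at $\Lambda^i$ to the arrival at $\Lambda^{i+1}$. Its three anchors are $-\Lambda^i$, $-\Lambda^{i+1}/2$ and $\Lambda^{i+1}$.

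By induction, round $i$ starts at a time $t_i\in[\Lambda^i,3\Lambda^i]$. It reaches its first anchor by time $5\Lambda^i$, and passes $\Lambda^i$ again at a time $\bar t_i\ge\Lambda^{i+1}$.

Give anchor $j$ the weight $W_j=\Gamma^{3r+1-j}$, for a fixed integer $\Gamma\ge100(3\Lambda)^p$. Since $1\le T_{j+1}/T_j\le3\Lambda$,

$$W_{j+1}\psi(T_{j+1})\le\tfrac1{100}W_j\psi(T_j)\qquad\text{for }\psi\in\{f,f',f''\}. \tag{6}$$

For each $i\le r$, add $D$ *light points* at $\Lambda^i+x_{i,u}/2$, with weights $w_{i,u}=m_{i,u}-m_{i,u-1}$. Here

$$0=x_{i,0}<x_{i,1}<\dots<x_{i,D},\qquad 0=m_{i,0}<m_{i,1}<\dots<m_{i,D},$$

and all these numbers will be $O^*(h)$.

A *standard* route is given by $\mathbf u\in\{0,\dots,D\}^r$. It visits the anchors in order. In round $i$ it serves the first $u_i$ light points before turning left, and the others when it passes them later.

Let $\tau_i=\sum_{j\le i}x_{j,u_j}$ be the accumulated delay. Let $\phi_i(\tau)=\sum W_jf(T_j+\tau)$, summed over the anchors of round $i$. The cost of round $i$ is

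$$\phi_i(\tau_i)+\sum_{l\le u_i}w_{i,l}\,f\bigl(t_i+\tau_{i-1}+\tfrac12x_{i,l}\bigr)+\sum_{l>u_i}w_{i,l}\,f\bigl(\bar t_i+\tau_i+\tfrac12x_{i,l}\bigr). \tag{7}$$

**Lemma 15.** *Every optimal route is standard.*

*Proof.* Standard routes cost $F_0+O^*(h)$, where $F_0=\sum_jW_jf(T_j)$.

Suppose the anchors are visited out of order, and let $j$ be the first anchor overtaken by a later one. On each side the distances increase with the index, so the overtaking anchor is on the opposite side.

If anchor $j$ is $\Lambda^i$, the traveler first went to $-\Lambda^i$ and lost at least $\Lambda^i\ge T_j/3$. If it is a negative anchor of round $i$, the traveler first went to $\Lambda^{i+1}$ and arrives after time $2\Lambda^{i+1}\ge2T_j$. In both cases the cost is at least

$$\sum_{l<j}W_lf(T_l)+\tfrac43W_jf(T_j)\ge F_0+1,$$

by (6) and $W_jf(T_j)\ge10$.

If the anchors are in order, the only nonstandard possibility is a detour to a light point between the two negative anchors of a round. This also costs at least $F_0+1$. ∎

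Let $G_i=\sum_{j\ge i}\phi_j$. From now on, derivatives of $\phi_i$ and $G_i$ written without an argument are taken at zero. Define

$$P_i=f(\bar t_i)-f(t_i),\qquad Q_i=f'(\bar t_i)-f'(t_i),\qquad \kappa_i=G_i''-G_i'\,Q_i/P_i,$$

and put $\kappa_{r+1}=0$. The number $\kappa_i$ will measure how strongly an earlier delay discourages a longer turn in round $i$.

**Lemma 16.** *For all $i\le r$, we have $\kappa_i-\kappa_{i+1}\ge2^{-O(k)}$.*

*Proof.* Let the first anchor of round $i$ have weight $W$ and time $T\le5\Lambda^i$, and put $\omega_i=Wf''(T)$. By (6),

$$\omega_i\le G_i''\le1.02\,\omega_i,\qquad G_i'\le1.02\,\omega_iT/(p-1).$$

Also $P_i\ge\bar t_iQ_i/p$, so $0<Q_i/P_i\le p/\Lambda^{i+1}$. The choice of $\Lambda$ now gives $0.49\,\omega_i\le\kappa_i\le1.02\,\omega_i$. Finally, $\omega_i\ge2^{-O(k)}$, and $\omega_{i+1}\le\omega_i/100$ for $i<r$. ∎

### 5.3 Locking Three Turns Together

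Gadget $g$ consists of the rounds $a=3g-2$, $b=3g-1$ and $c=3g$. Its *option* $v\in[D]$ is

$$(u_a,u_b,u_c)=(v,\ D+1-v,\ v).$$

Call $\mathbf u$ *valid* if every gadget uses an option. We first choose the light points so that the valid routes are nearly tied and beat all other routes.

Within each gadget, put

$$\alpha=\kappa_a-\kappa_b,\quad\beta=\kappa_b-\kappa_c,\quad\gamma=\kappa_c-\kappa_{c+1},\qquad(\xi_a,\xi_b,\xi_c)=(\beta,\ \alpha+\beta,\ \alpha).$$

Let $\mu_i=G_i'\xi_i/P_i$. We take

$$x_{i,u}=h\xi_iu+h^2y_{i,u},\qquad m_{i,u}=h\mu_iu+h^2z_{i,u}. \tag{8}$$

The corrections $y_{i,u},z_{i,u}$ will be $O^*(1)$, independent of $h$, and zero at $u=0$. By Lemma 16, both sequences in (8) are then increasing.

**The cost to second order.** Abbreviate $x_i=x_{i,u_i}$ and $m_i=m_{i,u_i}$. Up to a term independent of $\mathbf u$ and an error $O^*(h^3)$, Taylor expansion turns (7) into

$$\bigl(\phi_i'+m_{i,D}f'(\bar t_i)\bigr)\tau_i+\tfrac12\phi_i''\tau_i^2-P_im_i-Q_im_i\tau_{i-1}-f'(\bar t_i)m_ix_i-\tfrac12Q_i\sum_{l\le u_i}w_{i,l}x_{i,l}.$$

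Sum over $i$ and substitute (8). The terms of order $h$ cancel by the choice of $\mu_i$. The total cost is

$$F(\mathbf u)=\text{const}+h^2\Bigl[\sum_{i<j}\kappa_j\xi_i\xi_ju_iu_j+\sum_i\bigl(G_i'y_{i,u_i}-P_iz_{i,u_i}+E_i(u_i)\bigr)\Bigr]+O^*(h^3), \tag{9}$$

where

$$E_i(u)=\xi_iu\sum_{j\ge i}D\mu_jf'(\bar t_j)+\tfrac12G_i''\xi_i^2u^2-f'(\bar t_i)\mu_i\xi_iu^2-\tfrac14Q_i\mu_i\xi_iu(u+1).$$

The corrections $z$ let us choose the one-variable terms of (9) freely. We use them to complete a sum of squares.

**The sum of squares.** Let $\delta_i=\xi_i(u_i-D-1)$ in the middle round of each gadget, and $\delta_i=\xi_iu_i$ in the other rounds. Let $\sigma_i=\sum_{j\le i}\delta_j$. Define

$$\mathcal Q(\mathbf u)=\frac12\sum_{\text{gadgets}}\Bigl(\frac{(\alpha\sigma_a+\beta\sigma_b)^2}{\alpha+\beta}+\gamma\sigma_c^2\Bigr)
=\frac12\sum_i(\kappa_i-\kappa_{i+1})\sigma_i^2-\frac12\sum_{\text{gadgets}}\frac{\alpha\beta}{\alpha+\beta}\,\delta_b^2 .$$

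The two forms agree because $\delta_b=\sigma_b-\sigma_a$. In the second, the coefficient of $\delta_i\delta_j$ for $i<j$ is $\kappa_j$. Therefore

$$\mathcal Q(\mathbf u)=\text{const}+\sum_{i<j}\kappa_j\xi_i\xi_ju_iu_j+\sum_iU_i(u_i)$$

for explicit quadratics $U_i$ with $U_i(0)=0$. Set

$$z_{i,u}=\bigl(G_i'y_{i,u}+E_i(u)-U_i(u)\bigr)/P_i. \tag{10}$$

Then, whatever $y$ we choose,

$$F(\mathbf u)=\text{const}+h^2\mathcal Q(\mathbf u)+O^*(h^3). \tag{11}$$

**Lemma 17.** *If $\mathbf u$ is valid, then $\mathcal Q(\mathbf u)=0$. Otherwise $\mathcal Q(\mathbf u)\ge2^{-O(k)}$.*

*Proof.* Consider a gadget with $\sigma_{a-1}=0$, and write $v=D+1-u_b$. Then

$$\alpha\sigma_a+\beta\sigma_b=\beta(\alpha+\beta)(u_a-v),\qquad\sigma_c=\beta(u_a-v)+\alpha(u_c-v).$$

If the gadget uses an option, both quantities vanish. Induction gives the first claim. In the first gadget that does not use an option, either $u_a\ne v$ or $u_a=v\ne u_c$. Its contribution is at least $\frac12\min\{\beta^2(\alpha+\beta),\gamma\alpha^2\}$, and Lemma 16 applies. ∎

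**Equalizing durations and slopes.** Within each gadget, take

$$y_{a,v}=-y_{b,D+1-v}=y_v,\qquad y_{c,v}=0\qquad(v\in[D]).$$

Every option now adds exactly the delay $h(\alpha+\beta)(D+1)$. We include this delay in the nominal duration and define $\lambda_{g,v}$ and $C_{g,v}$ as in Section 3. Thus $\lambda_{g,v}=0$.

The slope $C'_{g,v}(0)$ is the sum of (7) over the gadget's three rounds, with $f'$ in place of $f$. Since $x_a+x_b+x_c$ does not depend on $v$, the part of the slope that is linear in $x$ and $m$ is a constant plus

$$\sum_{i\in\{a,b,c\}}(G_i''x_i-Q_im_i).$$

Its term of order $h$ is $h\sum\kappa_i\xi_iu_i$. This is independent of $v$, because $\kappa_a\beta-\kappa_b(\alpha+\beta)+\kappa_c\alpha=0$. By (10), the corrections $y$ contribute $h^2\sum\kappa_iy_{i,u_i}=h^2\alpha y_v$. They affect the nonlinear part only at order $h^3$. Hence

$$C'_{g,v}(0)=\text{const}+h^2\bigl(\alpha y_v+R_g(v)\bigr)+O^*(h^3),$$

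where the Taylor coefficient $R_g(v)=O^*(1)$ does not depend on $y$. Choose $y_v=-R_g(v)/\alpha$.

Finally, round each $m_{i,u}$ to a multiple of $h^3$, with error at most $h^3$. All the estimates remain true, and the weights are now fixed. Put $V_g=C_{g,1}(0)$ and $A_g=C'_{g,1}(0)$. We have obtained

$$\lambda_{g,v}=0,\qquad C_{g,v}(0)=V_g+O^*(h^3),\qquad C'_{g,v}(0)=A_g+O^*(h^3). \tag{12}$$

For the middle equation, compare two valid routes that differ only in gadget $g$, and use (11) and Lemma 17.

### 5.4 Writing In the Numbers

*Proof of Lemma 14.* Keep the weights, the nominal durations and the numbers $A_g,V_g$ fixed. For gadget $g$, consider the map

$$\Psi:\ (x_{a,v},\,x_{b,D+1-v},\,x_{c,v})_{v\in[D]}\ \longmapsto\ \bigl(\lambda_{g,v},\,C_{g,v}(0),\,C'_{g,v}(0)\bigr)_{v\in[D]}$$

on the ball of radius $h^2$ around the current positions.

The light points have total weight $O^*(h)$, and all delays are $O^*(h)$. By (7), $\Psi'$ is therefore within $O^*(h)$ of the block-diagonal matrix $J$ whose $D$ blocks all equal

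$$\begin{pmatrix}1&1&1\\ \phi_a'+\phi_b'+\phi_c'&\phi_b'+\phi_c'&\phi_c'\\ \phi_a''+\phi_b''+\phi_c''&\phi_b''+\phi_c''&\phi_c''\end{pmatrix}.$$

This block has determinant $\phi_a'\phi_b'\,(\phi_b''/\phi_b'-\phi_a''/\phi_a')$. The ratio $\phi_i''/\phi_i'$ is a weighted average of $(p-1)/T_j$ over the anchors of round $i$. These times are integers of size $2^{O(k)}$, and those of round $a$ are all smaller than those of round $b$. The determinant thus has absolute value at least $2^{-O(k)}$, so $\|J^{-1}\|=O^*(1)$.

We have $|C''_{g,v}|=O^*(1)$. Choose $\eta=2^{-O(k+L)}$ small enough for Lemma 10 and at most $h^3$. By (12), the values required in (4) differ from the current ones by $O^*(h^3)$. Lemma 11 realizes them by moving the light points a distance $O^*(h^3)$.

These moves preserve the order of the points and the estimate (11). Since $h$ is sufficiently small, Lemmas 15 and 17 show that every optimal route is standard and valid. By Lemma 10, its options solve the Selection instance whenever a solution exists.

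All the gaps used are at least $2^{-O(k+L)}$. We may therefore round the coordinates to $O(k+L)$ bits and scale them to integers. Multiplying the weights by $h^{-3}$ makes them integers with total $2^{O(k)}$. ∎

*Proof of Theorem 6.* With $D=2$, Lemma 14 is a polynomial reduction from Subset Sum to the weighted problem.

For the unweighted problem, we use the following standard consequence of the sparsification lemma [IPZ01] and the textbook reduction from 3-SAT. Under ETH, Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $2^{o(m)}$.

Put $k=\lceil\sqrt m\rceil$. Pad with zeros and split the numbers into $k$ groups of $k$. List the $D=2^k$ subset sums of each group and rescale by a power of two. This gives a Selection instance with $L=O(k^2)$.

Apply Lemma 14, and replace each point of weight $w$ by $w$ coincident destinations. The resulting instance has $2^k\le n\le N=2^{O(k)}$, and its coordinates have $O(k^2)=O(\log^2n)$ bits. An algorithm with running time $N^{o(\log N)}$ would solve Subset Sum in time $2^{o(k^2)}=2^{o(m)}$. ∎

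## 6 Concluding Remarks

The exact complexity of $L_p$ TSP does not interpolate between that of its endpoints. Unit-length trees, trees with four leaves, and the line are easy for the repairman and the salesman, but hard for the firefighter (under ETH, in the case of the line). These results concern exact solutions and do not compare approximation ratios. We leave three questions.

- Is TFP NP-hard on trees with three leaves? Two leaves allow quasi-polynomial time, and four give NP-hardness.
- Can TFP on the line be solved in time $n^{O(\log n)}$ times a polynomial in the bit length?
- On general metrics, is the best achievable approximation ratio also largest at an intermediate $p$?
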